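\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\RR}{R}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\PP}{\mathcal P}

\title{A Short Proof of the Interpolation Theorem\\ for Rényi Regularized Optimal Transport}
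\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Penalizing optimal transport (OT) by $\eps$ times the Rényi divergence of order $\alpha\in(0,1)$ yields a family of problems which, by a theorem of Bresch and Stein, interpolates between unregularized and Kullback--Leibler regularized OT. Their proof passes through a dual formulation and a formula for the regularized plan. In this paper, we give a short primal proof. Mixing an optimal plan with the product of the marginals gives a sharp error bound of order $\lambda\ln(1/\lambda)$, where $\lambda=\eps\alpha/(1-\alpha)$, and settles the limits $\eps\to0$ and $\alpha\to0$ at once. The other two limits follow from a single monotonicity argument. The ground space need not be compact, and the cost need not be a metric. We also show that the regularized plans can be non-unique and non-convergent, so the original assertions about plans have to be read in terms of cluster points. We prove all of them in this form, which is ordinary weak convergence whenever the limit set is a single plan.
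\end{abstract}

\section{Introduction}

Optimal transport (OT) seeks the cheapest coupling of two probability measures $\mu$ and $\nu$. In computations one usually adds $\eps$ times the Kullback--Leibler (KL) divergence to the product $\mu\otimes\nu$, following Cuturi~\cite{C13}. Bresch and Stein~\cite{BS24} replaced this penalty by the Rényi divergence of order $\alpha\in(0,1)$. Their main theorem \cite[Thm.~2.6]{BS24} identifies the limits of the values and of the plans on a compact space. One recovers unregularized OT as $\eps\to0$ or $\alpha\to0$, the product coupling as $\eps\to\infty$, and the problem of order $\alpha'$ as $\alpha\nearrow\alpha'$, which for $\alpha'=1$ is KL regularized OT.

The proof in \cite{BS24}, the only one we know of, treats the four limits separately. For $\alpha\to0$ it relies on a convex preconjugate of the divergence, Fenchel--Rockafellar duality, the existence of dual potentials, the resulting formula for the plan, and Kantorovich duality. For $\eps\to0$ it follows the finite-dimensional argument of Peyré and Cuturi \cite[Prop.~4.1]{PC19}. That argument needs an optimal plan of finite divergence, and there is none if, for instance, $\mu=\nu$ is atomless and the cost is a metric.

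For the KL divergence and other superlinear penalties, singular optimal plans are handled by approximating them with absolutely continuous ones. Carlier et al.~\cite{CDPS17} use block approximations, and Eckstein and Nutz~\cite{EN22} use quantization; see \cite{CGN26} for sharp asymptotics. Suguro and Yachimura treat Tsallis divergences of order $q>1$, both for $\eps\to0$~\cite{SY23} and for $q\searrow1$~\cite{SY26}. The latter limit again needs an approximation of the plan.

In this paper, we show that for $\alpha<1$ neither duality nor such a construction is needed. A plan that dominates $\lambda\,\mu\otimes\nu$ has divergence at most $\frac{\alpha}{1-\alpha}\ln\frac1\lambda$, however singular the rest of it is. We therefore use the competitor
\[
(1-\lambda)\,\pi_0+\lambda\,\mu\otimes\nu,
\qquad \lambda=\frac{\eps\alpha}{1-\alpha},
\]
where $\pi_0$ is an optimal plan. Such mixtures already occur at the end of the argument for $\alpha\to0$ in \cite{BS24}, with a weight independent of $\eps$ and $\alpha$. Our observation is that tying the weight to the parameters proves both limits $\eps\to0$ and $\alpha\to0$ in one line, with a sharp rate. The other two limits, obtained in \cite{BS24} by two compactness arguments, are instances of the classical convergence of minima along a monotone family \cite[Chs.~5,~7]{DM93}, which takes one more line.

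One correction to the statement is unavoidable. In \cite{BS24} the regularized plan is asserted to be unique and to converge in each regime. Both assertions can fail, even on a compact metric space with the distance as cost. We therefore prove that every cluster point lies in the asserted limit set. This is weak convergence whenever that set is a single plan. For finitely supported marginals we recover every assertion of the theorem literally.

\textbf{Outline of the Paper}\quad
Section~\ref{sec:main} contains the complete proof of the interpolation theorem, Theorem~\ref{thm:main}, including the three facts about the Rényi divergence that it uses. Section~\ref{sec:plans}, which is not needed for that proof, discusses when the plans have a limit. We conclude in Section~\ref{sec:conclusion}. The proofs for Section~\ref{sec:plans} are in the appendix.

\textbf{Notation}\quad
Throughout, $X$ is a Polish space, $\PP(X)$ is the set of its Borel probability measures, and $\mu,\nu\in\PP(X)$ are fixed. We write $m\coloneqq\mu\otimes\nu$, and $\Pi$ for the set of couplings of $\mu$ and $\nu$, which we call plans. Weak convergence is denoted by $\rightharpoonup$, and $\langle f,\pi\rangle\coloneqq\int f\diff\pi$. We set $\ln 0\coloneqq-\infty$.

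\section{Rényi regularized optimal transport}\label{sec:main}

Let $c\colon X\times X\to[0,\infty]$ be lower semicontinuous with $\langle c,m\rangle<\infty$. This includes the setting of \cite{BS24}, where $X$ is compact, $c$ is a power $d^p$ of a lower semicontinuous metric, and the marginals have finite $p$-th moments. From transport theory we only use that $\Pi$ is compact and metrizable in the weak topology, and that $\langle c,\cdot\rangle$ is lower semicontinuous on it \cite[Ch.~4]{V09}.

\subsection{The Divergence and the Regularized Problem}

\begin{definition}[Rényi divergence to the product]
For $\pi\in\Pi$ let $\rho$ be the density of the absolutely continuous part of $\pi$ with respect to $m$. For $\alpha\in(0,1)$ put
\[
\II_\alpha(\pi)\coloneqq\int\rho^\alpha\diff m,
\qquad
\RR_\alpha(\pi)\coloneqq\frac{\ln\II_\alpha(\pi)}{\alpha-1},
\qquad
\RR_1(\pi)\coloneqq\lim_{\alpha\nearrow1}\RR_\alpha(\pi).
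\]
\end{definition}

The limit exists by the next proposition. It equals $\KL(\pi\mid m)$, that is, $\int\rho\ln\rho\diff m$ if $\pi\ll m$ and $\infty$ otherwise \cite[Thm.~5]{EH14}. The following facts are known \cite[Thms.~3,~7,~8,~19]{EH14}; we include short proofs by standard arguments.

\begin{proposition}[Three properties of $\RR_\alpha$]\label{prop:R}
Let $\alpha\in(0,1]$ and $\pi\in\Pi$.
\begin{enumerate}
\item $\RR_\alpha(\pi)$ is nondecreasing and continuous in $\alpha$, as a map into $[0,\infty]$.
\item $\RR_\alpha(\pi)=0$ if and only if $\pi=m$.
\item $\RR_\alpha$ is weakly lower semicontinuous on $\Pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
By 1., $\RR_1=\sup_{\alpha<1}\RR_\alpha$, so it is enough to consider $\alpha<1$.
\begin{enumerate}
\item Since $\int\rho\diff m\le1$, Hölder's inequality gives $\II_\alpha\le1$ and $\II_\beta\le\II_\alpha^{(1-\beta)/(1-\alpha)}$ for $\alpha<\beta<1$. Thus $0\le\RR_\alpha\le\RR_\beta$. Continuity follows by dominated convergence, as $\rho^\alpha\le1+\rho$.

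\item We have $\rho^\alpha\le\alpha\rho+1-\alpha$, with equality only where $\rho=1$. Hence $\II_\alpha(\pi)=1$ exactly if $\rho=1$ $m$-a.e.

\item Let $\pi_n\rightharpoonup\pi$, with densities $\rho_n$ and $\rho$. Pass to a subsequence along which $\II_\alpha(\pi_n)$ tends to its upper limit and $\rho_n^\alpha$ converges weakly to some $f\ge0$ in the reflexive space $L^{1/\alpha}(m)$, where these functions have norm at most one. For bounded continuous $\varphi\ge0$, the convex continuous functional $g\mapsto\int\varphi|g|^{1/\alpha}\diff m$ is weakly lower semicontinuous, so
\[
\int\varphi f^{1/\alpha}\diff m\le\liminf_n\int\varphi\rho_n\diff m\le\langle\varphi,\pi\rangle .
\]
Thus $f^{1/\alpha}m\le\pi$, that is, $f\le\rho^\alpha$ $m$-a.e. Therefore $\lim_n\II_\alpha(\pi_n)=\int f\diff m\le\II_\alpha(\pi)$.\qedhere
\end{enumerate}
\end{proof}

\begin{definition}[Values and optimal plans]
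For $\eps>0$ and $\alpha\in(0,1]$ let $F_{\eps,\alpha}\coloneqq\langle c,\cdot\rangle+\eps\RR_\alpha$ and
\begin{align*}
\OT_{\eps,\alpha}&\coloneqq\min_\Pi F_{\eps,\alpha}, &
S_{\eps,\alpha}&\coloneqq\argmin_\Pi F_{\eps,\alpha},\\
\OT&\coloneqq\min_\Pi\,\langle c,\cdot\rangle, &
S_0&\coloneqq\argmin_\Pi\,\langle c,\cdot\rangle, &
S_{0,\alpha}&\coloneqq\argmin_{S_0}\RR_\alpha .
\end{align*}
\end{definition}

By compactness and lower semicontinuity, the three sets are nonempty. Testing with $m$ shows that both values are at most $\langle c,m\rangle$.

\subsection{The Interpolation Theorem}

For a family of plans and a set $S\subset\Pi$, the symbol $\rightharpoonup S$ means that all weak cluster points of the family lie in $S$. Since $\Pi$ is compact, this is weak convergence if $S$ is a single plan.

\begin{theorem}[Limits in $\eps$ and $\alpha$]\label{thm:main}
Choose any $\pi^{\alpha,\eps}\in S_{\eps,\alpha}$. For fixed $\alpha\in(0,1)$,
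\begin{alignat}{3}
&\OT_{\eps,\alpha}\to\OT, &\qquad&\pi^{\alpha,\eps}\rightharpoonup S_{0,\alpha}, &\qquad&\eps\to0,\label{eq:a}\\
&\OT_{\eps,\alpha}\to\langle c,m\rangle, &&\pi^{\alpha,\eps}\rightharpoonup m, &&\eps\to\infty.\label{eq:b}
\intertext{For fixed $\eps>0$,}
&\OT_{\eps,\alpha}\to\OT, &&\pi^{\alpha,\eps}\rightharpoonup S_0, &&\alpha\to0,\label{eq:c}\\
&\OT_{\eps,\alpha}\to\OT_{\eps,\alpha'}, &&\pi^{\alpha,\eps}\rightharpoonup S_{\eps,\alpha'}, &&\alpha\to\alpha'\in(0,1].\label{eq:d}
\end{alignat}
Moreover, if $\alpha<1$ and $\lambda\coloneqq\frac{\eps\alpha}{1-\alpha}\le1$, then
\begin{equation}\label{eq:rate}
\OT\le\langle c,\pi^{\alpha,\eps}\rangle\le\OT_{\eps,\alpha}\le\OT+\lambda\big(\langle c,m\rangle-\OT\big)+\lambda\ln\tfrac1\lambda .
\end{equation}
\end{theorem}

\begin{proof}
By compactness, it suffices to consider a sequence of parameters along which the chosen plans $\pi_n$ converge weakly to some $\pi\in\Pi$.
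\begin{enumerate}
\item \emph{The bound \eqref{eq:rate} and the limits \eqref{eq:a}, \eqref{eq:c}.}
Let $\pi_0\in S_0$. The plan $\tilde\pi\coloneqq(1-\lambda)\pi_0+\lambda m$ has density at least $\lambda$. Hence $\II_\alpha(\tilde\pi)\ge\lambda^\alpha$ and
\[
\OT_{\eps,\alpha}\le F_{\eps,\alpha}(\tilde\pi)\le(1-\lambda)\OT+\lambda\langle c,m\rangle+\lambda\ln\tfrac1\lambda .
\]
As $\RR_\alpha\ge0$, this proves \eqref{eq:rate}. In both regimes $\lambda\to0$, so the values and the costs $\langle c,\pi_n\rangle$ tend to $\OT$. Lower semicontinuity gives $\pi\in S_0$.

In \eqref{eq:a}, $\pi_n$ has no larger objective and no smaller cost than $\pi_0$. Thus $\RR_\alpha(\pi_n)\le\RR_\alpha(\pi_0)$, and in the limit $\RR_\alpha(\pi)\le\RR_\alpha(\pi_0)$. Since $\pi_0\in S_0$ was arbitrary, $\pi\in S_{0,\alpha}$.

\item \emph{The limits \eqref{eq:b}, \eqref{eq:d}.}
Write $t$ for the parameter that varies, $t'$ for its limit, and $F_t$ for the objective. In \eqref{eq:b}, put $F_\infty\coloneqq\sup_tF_t$, which equals $\langle c,m\rangle$ at $m$ and $\infty$ elsewhere. By Proposition~\ref{prop:R}, $F_t(\sigma)$ is lower semicontinuous in $\sigma$, and nondecreasing and continuous in $t$, also at $t'$. So for all $t<t'$ and $\sigma\in\Pi$,
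\[
F_t(\pi)\le\liminf_nF_t(\pi_n)\le\liminf_nF_{t_n}(\pi_n)\le\limsup_nF_{t_n}(\pi_n)\le\lim_nF_{t_n}(\sigma)=F_{t'}(\sigma).
\]
Let $t\nearrow t'$. Then $\pi$ minimizes $F_{t'}$, and the choice $\sigma=\pi$ shows $F_{t_n}(\pi_n)\to\min F_{t'}$.\qedhere
\end{enumerate}
\end{proof}

\begin{example}[The bound \eqref{eq:rate} is attained]\label{ex:sharp}
Let $\mu=\nu$ be the uniform distribution on $[0,1]$ and let $c(x,y)=\mathbf 1_{x\ne y}$, an example familiar from KL regularization \cite[Rem.~3.3]{BGN22}. Then $\OT=0$ and $\langle c,m\rangle=1$. A plan whose absolutely continuous part has mass $t$ costs at least $t$, and $\II_\alpha\le t^\alpha$ by Jensen's inequality. For $\lambda\le1$ this gives
\[
\OT_{\eps,\alpha}\ge\min_{0<t\le1}\big(t+\lambda\ln\tfrac1t\big)=\lambda+\lambda\ln\tfrac1\lambda,
\]
which is the right-hand side of \eqref{eq:rate}. In contrast, $\OT_{\eps,1}=1$ for all $\eps$, so \eqref{eq:a} does not extend to $\alpha=1$.
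\end{example}

\section{Uniqueness and convergence of the plans}\label{sec:plans}

The divergence $\RR_\alpha$ depends only on the absolutely continuous part of a plan, so it need not be strictly convex on $\Pi$; compare \cite{TS22} for singular parts under $f$-divergence regularization. We first list cases in which Theorem~\ref{thm:main} nevertheless yields a limit of the whole family.

\begin{proposition}[Cases with a unique limit]\label{prop:unique}\leavevmode
\begin{enumerate}
\item Let $S$ be one of the sets $S_{\eps,\alpha}$ with $\alpha\le1$, or $S_{0,\alpha}$ with $\alpha<1$. If $S$ contains a plan that is absolutely continuous with respect to $m$, then it contains no other plan. This always applies to $S_{\eps,1}$, and it applies to all these sets if $\mu$ or $\nu$ is purely atomic.
\item If $\mu$ and $\nu$ are finitely supported and $\eps>0$ is fixed, then $\pi^{\alpha,\eps}$ converges as $\alpha\to0$.
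\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

In particular, as $\alpha\nearrow1$ the plans always converge weakly to the KL regularized plan. In general, however, the uniqueness asserted in \cite[Thm.~2.2]{BS24} fails, and the sets in \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:d} cannot be replaced by single plans.

\begin{proposition}[Non-uniqueness and non-convergence]\label{prop:counter}
Each of the following occurs for some compact metric space $(X,c)$ and some $\mu,\nu\in\PP(X)$.
\begin{enumerate}
\item There is a closed and open set $A\subset X\times X$ such that, for all $\eps\le\frac14$ and $\alpha\le\frac12$, the set $S_{\eps,\alpha}$ contains plans $\pi,\pi'$ with $\pi(A)\le\frac14$ and $\pi'(A)\ge\frac34$. Alternating between them gives minimizers without a limit as $\alpha\nearrow\alpha'\le\frac12$.
\item For every $\alpha\in(0,1)$ there is a sequence $\eps_k\to0$, and for every $\eps>0$ there is a sequence $\alpha_k\to0$, along which the minimizers are unique but do not converge weakly.
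\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

The second example uses two wells that dominate at alternating scales. This mechanism goes back to van Enter and Ruszel~\cite{ER07} for Gibbs measures. Gwóźdź~\cite{G26} used it to disprove convergence of KL regularized plans, with the same Cantor group and the same two zero-cost graphs as below. We adapt it to the Rényi penalty and to a metric cost.

\section{Conclusion}\label{sec:conclusion}

The interpolation theorem for Rényi regularized OT follows from one competitor and one monotonicity argument. The distance to the unregularized value is controlled by the single parameter $\eps\alpha/(1-\alpha)$, which is why a small order can replace a small regularization parameter. Together, \eqref{eq:rate} and Example~\ref{ex:sharp} also give the worst-case answer to the question in \cite{BS24} about the speed of convergence as $\eps\to0$.

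\appendix

\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:unique}}\label{app:unique}

\begin{enumerate}
\item Let $\pi_1,\pi_2\in S$ with $\pi_1\ll m$. Both plans have finite divergence. Suppose their densities differ on a set of positive $m$-measure. Then the divergence of their midpoint is strictly smaller than the mean of their divergences. For $\alpha<1$ this holds because $t^\alpha$ is strictly concave and $-\ln$ is convex and strictly decreasing, and for $\alpha=1$ because $t\ln t$ is strictly convex. This contradicts minimality. So the densities agree, and since they have mass one, $\pi_1=\pi_2$.

Plans in $S_{\eps,1}$ have finite KL divergence and are thus absolutely continuous. If $\mu$ is purely atomic and $m(N)=0$, then the section $N_x$ is $\nu$-null for every atom $x$. Hence $\pi(N)\le\sum_x\nu(N_x)=0$ for every plan $\pi$, the sum being over the atoms. The case of $\nu$ is symmetric.

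\item We adapt the usual argument for the central path of a linear program, cf.~\cite{AM91}. Regard plans as vectors indexed by the support of $m$, and let $T$ be the set of points charged by at least one optimal plan. On the compact convex set $S_0$, the function $L(\pi)\coloneqq\sum_{z\in T}m_z\ln\pi_z$ is upper semicontinuous, somewhere finite, and strictly concave where it is finite. It therefore has a unique maximizer $\pi^*$.

Let $\alpha_n\to0$ and $\pi_n\coloneqq\pi^{\alpha_n,\eps}\to\pi$, so that $\pi\in S_0$ by \eqref{eq:c}. For large $n$, $\pi_n'\coloneqq\pi_n+\frac12(\pi^*-\pi)$ is a plan with the same cost as $\pi_n$ and the same entries outside $T$. Minimality gives $\II_{\alpha_n}(\pi_n)\ge\II_{\alpha_n}(\pi_n')$, that is,
\[
\sum_{z\in T}m_z\frac{(\pi_{n,z}/m_z)^{\alpha_n}-1}{\alpha_n}\ge\sum_{z\in T}m_z\frac{(\pi'_{n,z}/m_z)^{\alpha_n}-1}{\alpha_n}.
\]
If $t_n\to t\in[0,\infty)$, then $(t_n^{\alpha_n}-1)/\alpha_n\to\ln t$. Hence $L(\pi)\ge L\big(\frac12(\pi+\pi^*)\big)>-\infty$, and strict concavity forces $\pi=\pi^*$.\qed
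\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $G$ be the group of binary sequences $z=(z_0,z_1,\dots)$ with coordinatewise addition modulo two. Let $\omega$ be its Haar probability measure, and let $\delta_0\le1$ be a metric for the product topology. Given a continuous function $h\colon G\to[0,1]$, put
\[
\delta(x,y)\coloneqq\delta_0(x,y)+\max_{z\in G}|h(x+z)-h(y+z)|\le2 .
\]
Let $X$ consist of two copies of $G$. Define $c=\delta$ within each copy, and $c(x,y)=1+h(x+y)$ for points in different copies. The triangle inequality holds because $\delta\le2$ and $|h(x+y)-h(x'+y)|\le\delta(x,x')$. So $(X,c)$ is a compact metric space. Let $\mu$ and $\nu$ be $\omega$ on the first and on the second copy, respectively.

Plans are then measures on $G\times G$, and we read functions and subsets of $G$ as depending on $z=x+y$. By translation invariance, $g\,m$ is a plan for every probability density $g$ on $G$. As before, $\lambda=\eps\alpha/(1-\alpha)$.

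\begin{lemma}[Explicit minimizers]\label{lem:explicit}
Let $\alpha\in(0,1)$, $\eps>0$, $\kappa\ge0$ and $w\coloneqq h+\kappa$, and assume $\int w^{-1/(1-\alpha)}\diff\omega<\infty$. Consider the plans $\pi$ with
\[
\langle w,\pi\rangle=\lambda
\qquad\text{and}\qquad
\pi=b\,w^{-1/(1-\alpha)}m+\sigma,
\]
where $b>0$ and the measure $\sigma\ge0$ is concentrated on $\{w=0\}$. If there is such a plan, then these plans form the set $S_{\eps,\alpha}$.
\end{lemma}

\begin{proof}
Put $K\coloneqq\int w^{-\alpha/(1-\alpha)}\diff\omega<\infty$. For every plan $\pi$, Hölder's inequality gives
\[
\II_\alpha(\pi)=\int(\rho w)^\alpha w^{-\alpha}\diff m\le\langle w,\pi\rangle^\alpha K^{1-\alpha}.
\]
Consequently,
\[
F_{\eps,\alpha}(\pi)\ge1-\kappa+\langle w,\pi\rangle-\lambda\ln\langle w,\pi\rangle-\eps\ln K\ge1-\kappa+\lambda-\lambda\ln\lambda-\eps\ln K .
\]
Equality holds throughout exactly if $\langle w,\pi\rangle=\lambda$, the singular part of $\pi$ is concentrated on $\{w=0\}$, and $\rho w$ is proportional to $w^{-\alpha/(1-\alpha)}$.
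\end{proof}

Let $A\coloneqq\{z_0=1\}$, and let $\ell(z)$ be the number of leading zeros of $(z_1,z_2,\dots)$. Under $\omega$, the variable $\ell$ is independent of $z_0$, and $\omega(\ell=k)=2^{-k-1}$. It is infinite only at $0$ and at $e\coloneqq(1,0,0,\dots)$.

\begin{enumerate}
\item Take $h\coloneqq2^{-\ell/4}$ and $\kappa=0$, and let $\eps\le\frac14$, $\alpha\le\frac12$. Then $\lambda\le\frac14$, $K\ge1$, and
\[
\int h^{-1/(1-\alpha)}\diff\omega\le\int h^{-2}\diff\omega=\sum_{k\ge0}2^{-k/2-1}<2 .
\]
Hence the measure $\frac\lambda Kh^{-1/(1-\alpha)}m$ has mass $t\le\frac12$, and the integral of $h$ against it is $\lambda$. Add to it $1-t$ times the law of $(x,x)$, or of $(x,x+e)$, where $x\sim\omega$. By Lemma~\ref{lem:explicit}, both resulting plans are minimizers. They give $A$ the masses $t/2$ and $1-t/2$.

\item Take $h\coloneqq2^{-j^2}$, where $j\coloneqq2\ell+z_0$. For $k\ge1$ put
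\[
E_k\coloneqq\{j\ge k\},\qquad\kappa_k\coloneqq2^{k-k^2},\qquad w_k\coloneqq h+\kappa_k .
\]
For even $k$ we have $m(E_k)=2^{-k/2}$ and $m(A\mid E_k)=\frac12$. For odd $k$ we have $m(E_k)=\frac34\,2^{-(k-1)/2}$ and $m(A\mid E_k)=\frac23$.

For $\alpha\in[0,1)$, let $\pi_{k,\alpha}$ be the plan with density proportional to $w_k^{-1/(1-\alpha)}$, and put $\Lambda_k(\alpha)\coloneqq\langle w_k,\pi_{k,\alpha}\rangle>0$. By Lemma~\ref{lem:explicit}, $\pi_{k,\alpha}$ is the only element of $S_{\eps,\alpha}$ whenever
\begin{equation}\label{eq:match}
\frac{\eps\alpha}{1-\alpha}=\Lambda_k(\alpha).
\end{equation}
We have $h\le2^{-k}\kappa_k$ on $E_k$ and $h\ge2^{k-1}\kappa_k$ outside $E_k$. Thus, uniformly for $\alpha$ in compact subsets of $[0,1)$,
\[
\big\|(\kappa_k/w_k)^{1/(1-\alpha)}-\mathbf 1_{E_k}\big\|_\infty=O(2^{-k})=o\big(m(E_k)\big).
\]
With the same uniformity, $\pi_{k,\alpha}-m(\,\cdot\mid E_k)\to0$ in total variation. So $\pi_{k,\alpha}(A)$ tends to $\frac12$ along even $k$ and to $\frac23$ along odd $k$. Also $\Lambda_k(\alpha)\to0$, because $w_k\le2\kappa_k$ on $E_k$ and $w_k\le2$ everywhere.

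For fixed $\alpha\in(0,1)$, equation \eqref{eq:match} defines a sequence $\eps_k\to0$. For fixed $\eps$ and large $k$, it has a solution $\alpha_k\in(0,\frac12)$ by the intermediate value theorem, and $\eps\alpha_k\le\Lambda_k(\alpha_k)\to0$. In both cases the mass that the unique minimizer gives to $A$ does not converge. Since $A$ is closed and open, there is no weak limit.\qed
\end{enumerate}

\end{document}
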